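\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Iv}{I_{\mathrm{ver}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Ein}{Ein}

\title{\textsc{Second Looks}: Exact Limits of Adaptive\\ Attention-Constrained Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that can verify only a few candidates can often afford to screen a promising one again. In You's model of Attention-Constrained Inference, $K$ records of prevalence $p$ are each screened once, with $J$ nats of information per look, and $B$ of them are verified. The JaKoB bound limits the hit rate to $p+\sqrt{JK/(2B)}$. We determine how far this can be improved when the same $K$ looks are allocated adaptively. For every prevalence and every target hit rate, we prove a lower bound on $JK/B$ that holds for all policies and all screens, and we construct a cascade that attains it as $J\to0$. Adaptivity lowers the cost if and only if $p<1/2$. When informative records are rare, the optimal yield is $e^\gamma\approx1.781$ hits per nat, where $\gamma$ is Euler's constant. A single screen used repeatedly yields only one hit per nat, and weak Gaussian screens are exactly optimal in that class for all hit rates up to $1-p$. The JaKoB bound survives in both classes, but its constant $1/\sqrt2$ must be replaced by the sharp values $e^{\gamma/2}$ and $1$, respectively.
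\end{abstract}

\section{Introduction}

\subsection{Background and key problem}

Automated systems propose far more proofs, patches and claims than anyone can check. You~\cite{you} models this situation as \emph{attention-constrained inference} (ACI). Each record is informative with probability $p$, and attention is spent in two stages.
\begin{enumerate}
\item \textbf{Screening ($K$):} each of $K$ records receives one cheap look, which has mutual information $J$ with the type of the record.
\item \textbf{Verification ($B$):} $B$ records are examined in depth, and each informative one contributes up to $\Iv$ to the reduction in log-loss.
\end{enumerate}
With $J$ in nats, the JaKoB converse of~\cite{you} bounds this reduction, the \emph{epistemic throughput}, by
\begin{equation}\label{eq:jakob}
\mathrm{Gain}\le \Iv B\Big(p+c\sqrt{JK/B}\Big),\qquad c=1/\sqrt2 .
\end{equation}
That paper also finds a ``Gaussian trap'': if scores have light tails, increasing $K$ brings only logarithmic returns. It leaves sequential screening as an open direction.

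We keep the records and the parameters $(p,J,K,B)$, and let each look depend on the earlier ones. It is then unclear whether any bound like \eqref{eq:jakob} holds. The quality $J$ is measured on a fresh record, and the same screen can be much more informative about a record that already looks promising. Indeed, our policies extract order $JK\ln(1/p)$ nats about the types. The key problem is to find the limit on throughput once $JK$ no longer bounds the information collected.

\subsection{Main contributions}

\textbf{The exact frontier.}
For all $0<p<q<1$ we find the least value $C_p(q)$ of $JK/B$ at which a fraction $q$ of the verified records can be informative. It is given by one scalar differential equation. The converse holds at every finite size (Theorem~\ref{thm:conv}). A cascade of rejection tests followed by one acceptance test attains it as $J\to0$ (Theorem~\ref{thm:ach}).

\textbf{Euler's constant in the haystack.}
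Every adaptive policy satisfies
\begin{equation}\label{eq:euler}
\mathrm{Gain}\le e^{\gamma}\,\Iv\,(Bp+JK),\qquad \gamma=0.5772\ldots,
\end{equation}
and the coefficient of $JK$ is optimal (Theorem~\ref{thm:hay}). We also find the best constants in \eqref{eq:jakob} (Corollary~\ref{cor:const}).

\textbf{Gaussian screens become optimal.}
Suppose that all looks must use one screen. For $q\le1-p$, no screen of any tail shape does better than the weak Gaussian limit (Theorem~\ref{thm:single}). The Gaussian trap is therefore a consequence of looking only once.

Table~\ref{tab} collects the results. For example, take $p=0.01$ and $q=0.9$. One pass needs $JK/B\ge3.82$, and \eqref{eq:jakob} excludes $JK/B<1.58$. Repeated weak Gaussian looks need only $JK/B=0.93$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Policy class & Least $JK/B$ for hit rate $q$ & As $p\to0$ & Best $c$ in \eqref{eq:jakob}\\
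\hline
One pass & $d(q\|p)$ & $q\ln(1/p)$ & $1/\sqrt2$\\
Single screen & $S_p(q)$, for $q\le 1-p$ & $q$ & $1$\\
Cascade & $C_p(q)$ & $e^{-\gamma}q$ & $e^{\gamma/2}$\\
\hline
\end{tabular}
\caption{\textbf{The price of a hit rate.} Here $d$ is binary relative entropy, and $C_p$ and $S_p$ are defined in \eqref{eq:C} and \eqref{eq:S}. The first row is the baseline implicit in~\cite{you}.}
\label{tab}
\end{table}

\subsection{Paper organization}
Earlier work is reviewed in Section~\ref{sec:rel}, and the model is set up in Section~\ref{sec:model}. The results appear in Section~\ref{sec:res} and are discussed in Section~\ref{sec:disc}. Appendix~\ref{app:bench} solves the limit $p\to0$ in closed form. All proofs are in Appendices~\ref{app:proofs} and~\ref{app:proofs2}.

\section{Related Work}\label{sec:rel}

Three lines of work bear on our problem. For each, we say what we borrow and what it leaves open.

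\subsection{Information bounds on selection}
The proof of \eqref{eq:jakob} combines data processing with Pinsker's inequality, in the spirit of Russo and Zou~\cite{russo}. Zhang et al.~\cite{zhang} allow further evidence to be queried, and add an evidence-capacity term under the square root. These bounds charge for the total information acquired. Our bounds depend only on the quality of a look at a fresh record.

\subsection{Quickest search}
For a fixed pair of observation laws $(P_0,P_1)$, the best way to find one good population is to sample a candidate until its posterior falls below the prior or reaches a threshold. See Lai et al.~\cite{lai}, Chandrasekaran and Karp~\cite{ck}, and Bayraktar and Kravitz~\cite{bk} for the Brownian case. Katehakis, Ross and Zhao~\cite{krz} recently proved this for arbitrary laws with revisits allowed. They use an additive superharmonic function, as we do in Lemma~\ref{lem:pot}. Our single-screen policy is this known rule.

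The closest quantitative results are those of Malloy, Tang and Nowak~\cite{mtn}. They bound the sample complexity up to constants in terms of $\KL(P_0\|P_1)$ and $\KL(P_1\|P_0)$. They establish the factor $\ln(1/p)$ between adaptive and non-adaptive search, and find the sharp constant for weak Gaussian observations as $p\to0$. That constant corresponds to one hit per nat. Their divergences can be infinite while $J$ is arbitrarily small, so their bounds give no converse in terms of $J$. We optimize over all screens of quality $J$, exactly and at fixed $p$, and show that varying the screen beats one hit per nat.

\subsection{Sequential information costs}
Pricing an experiment at a fixed reference prior appears in~\cite{gk,dmr}. Bloedel and Zhong~\cite{bz} develop the general theory of sequentially minimized information costs. The function $S_p$ is a Bregman divergence of the Brownian sampling cost of Morris and Strack~\cite{ms}. Rare-jump signals are optimal in the single-decision problems of Che and Mierendorff~\cite{cm} and Zhong~\cite{zhong}, and rejection cascades are standard in detection~\cite{vj}. Our construction draws on both ideas. The exponential inequality in our converse is a form of the optimality condition of rational inattention~\cite{cdl}. To our knowledge, the frontier $C_p$, the constant $e^\gamma$, and the extremality of Gaussian screens at fixed $J$ are new.

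\section{System Model}\label{sec:model}

Information is in nats. We write $\bar x=1-x$, $\logit x=\ln(x/\bar x)$, and $d(x\|y)=x\ln(x/y)+\bar x\ln(\bar x/\bar y)$.

\subsection{Records and screens}
There are $K$ records with independent types $T_i\sim\mathrm{Bern}(p)$, where $0<p<1$. A \emph{screen} is a pair of laws $(P_0,P_1)$, and its output $Z$ has law $P_T$. Its \emph{quality} is $\mathrm I(T;Z)$ and its \emph{score} is $\eta=\Prob(T=1\mid Z)$, both computed for a fresh record, with $T\sim\mathrm{Bern}(p)$. Any law on $[0,1]$ with mean $p$ is the score law of a screen of quality $\E\,d(\eta\|p)$.

On a record with current posterior $x$, the output has law $P_x=xP_1+\bar xP_0$. The density $dP_x/dP_p$ and the new posterior are
\begin{equation}\label{eq:bayes}
n_x(\eta)=\frac{x\eta}{p}+\frac{\bar x\bar\eta}{\bar p},\qquad X'=\frac{x\eta}{p\,n_x(\eta)} .
\end{equation}
We write $\E_x$ for expectation under $P_x$.

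\subsection{Attention constraints}
\begin{assumption}[Independent looks]\label{as:ind}
Given all types and the past, a look at record $i$ with screen $(P_0,P_1)$ has law $P_{T_i}$.
\end{assumption}

\begin{definition}[Policies]
A \emph{cascade policy} makes at most $K$ looks. For each look it chooses a record and a screen of quality at most $J$, using past outputs and private randomness. It then verifies a set $\cB$ of $B\le K$ records. A \emph{single-screen policy} uses one fixed screen throughout. A \emph{one-pass policy} applies one fixed screen once to each record.
\end{definition}

One-pass policies are those of~\cite{you}. Verifying fewer than $B$ records never helps.

\subsection{Log-loss gain}
Verification is as in~\cite{you}. Types and looks are independent of a latent state $\Theta$. Verifying record $i$ reveals $(T_i,V_i)$. Given $\Theta$ and the types, the $V_i$ are independent of each other and of the looks. Each carries information $\Iv$ about $\Theta$ if $T_i=1$, and none otherwise. The gain is the mutual information between $\Theta$ and all observations. Conditioning on the looks, on $\cB$ and on the verified types, and using subadditivity of information, gives
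\[
\mathrm{Gain}\le \Iv Bh,\qquad h:=\frac1B\,\E\sum_{i\in\cB}T_i .
\]
Equality holds in the decoupled-claim model of~\cite{you}, where the records concern independent coordinates of $\Theta$. We therefore state results for the \emph{hit rate} $h$.

\begin{definition}[Attainability]
A pair $(\lambda,q)$ is \emph{attained} by a class of policies if the following holds for every $\varepsilon>0$. For all sufficiently small $J>0$, and then all sufficiently large $B$, some policy in the class has $K=\lfloor(\lambda+\varepsilon)B/J\rfloor$ and $h\ge q-\varepsilon$.
\end{definition}

For one pass, Jensen's inequality gives $B\,d(h\|p)\le\sum_i\E\,d(\eta_i\|p)\le JK$. A binary screen that rarely outputs the score $q$ attains $(d(q\|p),q)$.

\section{Main Theoretical Results}\label{sec:res}

\subsection{The tradeoff between adaptive screening and verification}

Our converses assign a value to each posterior in such a way that no look adds more than $J$ on average. The \emph{drift} of a function $F$ at $x$ is $\E_xF(X')-F(x)$.

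\begin{lemma}[Potential bound]\label{lem:pot}
Let $F:[0,1]\to[0,\infty)$ be continuous with $F(p)=0$. Suppose that its drift is at most $J$ at every $x$, for every screen that the policy uses. Then $F_0(h)\le JK/B$ for every convex $F_0\le F$. If $F$ is convex and vanishes on $[0,p]$, it suffices to check the drift at $x\ge p$.
\end{lemma}

To define the frontier, let $y$ solve
\begin{equation}\label{eq:ode}
y'(x)=-\frac{y\bar y}{p-y}\Big(\frac px\ln\frac py+\frac{\bar p}{\bar x}\ln\frac{\bar y}{\bar p}\Big)
\end{equation}
with $y(p)=p$. The singularity at $y=p$ is removable. The solution is unique and decreasing, and it exists on all of $(0,1)$ (Appendix~\ref{app:ode}). For $p\le x\le q<1$, let $r$ be the score that moves a posterior from $x$ to $q$, so that $\logit r=\logit p+\logit q-\logit x$. Put
\begin{equation}\label{eq:C}
\Lambda(x,q)=\frac{pq}{x}\ln\frac{r}{y(x)}+\frac{\bar p\bar q}{\bar x}\ln\frac{\bar r}{\bar y(x)},
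\qquad
C_p(q)=\min_{p\le x\le q}\Lambda(x,q).
\end{equation}

\begin{theorem}[Converse for all adaptive policies]\label{thm:conv}
Let $0<p<q<1$. For all $J$, $K$ and $B$, every cascade policy with $h\ge q$ satisfies
\[
JK\ge B\,C_p(q).
\]
\end{theorem}

\subsection{Achievability with a rejection cascade}

Formula \eqref{eq:C} describes a policy. Let $x$ be a minimizer. While the posterior $t$ of the current record is below $x$, apply a binary screen whose rare output has score $y(t)$. Discard the record on that output. Each pass raises the posterior slightly. Once it reaches $x$, repeat a screen that is usually silent, and otherwise rejects with score $y(x)$ or accepts with score $r$. A small perturbation of this policy matches the converse.

\begin{theorem}[The frontier is attained]\label{thm:ach}
For all $0<p<q<1$, cascade policies attain $(C_p(q),q)$.
\end{theorem}

The choice $x=p$ is one-pass screening, and the choice $x=q$ uses rejection tests only. Each is optimal in a natural range.

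\begin{corollary}[When second looks help]\label{cor:phase}
If $p\ge1/2$, then $C_p(q)=d(q\|p)$ for all $q\in(p,1)$. If $p<q\le1-p$, then $C_p(q)=d(p\|y(q))<d(q\|p)$.
\end{corollary}

\subsection{A single screen and the role of tails}

A designer may have only one screen, which can be run repeatedly. Call a family of screens, indexed by their quality $J\to0$, \emph{weak} if $\Prob(|\eta-p|>\delta)=o(J)$ for every $\delta>0$. Gaussian screens with vanishing mean shift are weak. So is the logit model $\logit\eta=b_\varepsilon+\varepsilon G$ of~\cite{you}, for any standardized $G$, with $b_\varepsilon$ chosen so that $\E\eta=p$. Define
\begin{equation}\label{eq:S}
S_p(q)=(1-2p)(q-p)+p\bar p\,(2q-1)\ln\frac{q\bar p}{p\bar q}.
\end{equation}

\begin{theorem}[Weak Gaussian screens are extremal]\label{thm:single}
Let $p<q\le1-p$.
\begin{enumerate}
\item[(i)] For any screen, every single-screen policy with $h\ge q$ satisfies $JK\ge B\,S_p(q)$.
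\item[(ii)] Single-screen policies attain $(S_p(q),q)$ with any weak family.
\item[(iii)] $C_p(q)<S_p(q)<d(q\|p)$.
\end{enumerate}
\end{theorem}

Part (i) is the substantial one. By (iii), no potential that is valid for all screens at once can prove it. We build a potential from the given screen, using the running minimum of its likelihood ratio.

\subsection{The haystack regime and sharp constants}

When informative records are rare, both frontiers become linear.

\begin{theorem}[Hits per nat]\label{thm:hay}
Every cascade policy satisfies $h\le e^\gamma(p+JK/B)$, and hence \eqref{eq:euler}. For fixed $q\in(0,1)$,
\[
\lim_{p\to0}C_p(q)=e^{-\gamma}q,\qquad \lim_{p\to0}S_p(q)=q .
\]
\end{theorem}

In this limit the best throughput is $\Iv\min\{B,e^\gamma JK\}$ for cascades and $\Iv\min\{B,JK\}$ for a single screen. The corners of these two curves determine the JaKoB constants.

\begin{corollary}[Sharp JaKoB constants]\label{cor:const}
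For all $p$, $J$, $K$ and $B$,
\[
h\le p+\sqrt{JK/B}\quad\text{for a single screen},\qquad
h\le p+\sqrt{e^\gamma JK/B}\quad\text{for cascades}.
\]
Neither square root can be multiplied by a constant smaller than $1$.
\end{corollary}

\section{Discussion and Conclusion}\label{sec:disc}

The parameters $(p,J,K,B)$ still limit epistemic throughput when screening is adaptive, and the limit can be computed exactly.

\subsection{Design principles}
First, a light-tailed screen need not be replaced if it can be rerun with independent noise. Second, when records are rare, a varied set of screens yields up to $78\%$ more hits than the best single screen. Third, the optimal cascade discards records on slight evidence at first, because a fresh record is almost as good. It demands stronger evidence as the posterior rises, which is expressed by the decrease of $y$.

\subsection{Limitations and open directions}
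Assumption~\ref{as:ind} excludes errors that persist across looks at a record. The converses hold at every size, but attainability requires small $J$ and large $B$. Theorem~\ref{thm:ach} also assumes that the required screens can be built. Finally, we have not determined the single-screen frontier when $p<1/2$ and $q>1-p$.

\appendix

\section{A Closed-Form Benchmark: Vanishing Prevalence}\label{app:bench}

As $p\to0$, equation \eqref{eq:ode} can be integrated. Let $\Ein(s)=\int_0^s(1-e^{-t})\,dt/t$. We use the classical identity
\begin{equation}\label{eq:ein}
\Ein(s)=\gamma+\ln s+\int_s^\infty\frac{e^{-t}}t\,dt,\qquad s>0 .
\end{equation}
Set $w(\ell)=0$ for $0\le\ell\le1$. For $\ell>1$, set
\[
w(\ell)=s-1+e^{-s},\qquad\text{where }\Ein(s)=\ln\ell .
\]
For $\ell>1$, differentiation gives
\begin{equation}\label{eq:w}
w'(\ell)=\frac s\ell,\qquad w''(\ell)=\frac{s}{(e^s-1)\,\ell^2}.
\end{equation}
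Thus $w$ is convex and continuously differentiable. Its tangent at $\ell$ has slope $s/\ell$ and intercept $e^{-s}-1$. Letting $s\to\infty$ and using \eqref{eq:ein}, we obtain
\begin{equation}\label{eq:asym}
w(\ell)\ge e^{-\gamma}\ell-1\qquad\text{for all }\ell\ge0 .
\end{equation}

\begin{theorem}[The cost of $\ell$-fold enrichment]\label{thm:bench}
For every $p$, every cascade policy satisfies $JK/B\ge p\,w(h/p)$. For fixed $\ell>1$, we have $C_p(p\ell)/p\to w(\ell)$ as $p\to0$.
\end{theorem}

\section{Proofs for Section~\ref{sec:res}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pot}}
\begin{proof}
The likelihood of the history factorizes over records. Hence the types remain independent given the history, and a look changes only the posterior $\pi_i$ of the chosen record. The sum $\sum_iF(\pi_i)$ starts at $0$ and gains at most $J$ per look in expectation. At the end, $Bh=\E\sum_{i\in\cB}\pi_i$. Jensen's inequality and $F\ge0$ give
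\[
BF_0(h)\le\E\sum_{i\in\cB}F(\pi_i)\le JK .
\]
Suppose that $F$ is convex and vanishes on $[0,p]$. Then $F$ is a supremum of lines $\xi\mapsto\xi a+\bar\xi b$ with $a\ge0\ge b$. If $f_0,f_1$ are densities of the screen, then $\E_xF(X')=\int\sup_{(a,b)}(xaf_1+\bar xbf_0)$. This is nondecreasing in $x$, so the drift at $x<p$ is at most the drift at $p$.
\end{proof}

\subsection{The differential equation}\label{app:ode}

Let
\[
M(u)=\frac{u\ln u}{u-1}=\int_0^1\frac{u\,dt}{t+\bar tu},\qquad u>0 .
\]
This function is smooth, positive, increasing and strictly concave. It satisfies $M(1)=1$, $M'(1)=1/2$ and $(1-u)M'(u)=M(u)/u-1$. For $x,r\in(0,1)$, put $u=r/p$ and $v=\bar r/\bar p$, and define
\[
\rho(x,r)=\bar xM(u)+xM(v),\qquad
\kappa(x,r)=\bar x\frac{M(u)}u+x\frac{M(v)}v .
\]
Then $\rho$ is strictly concave in $r$, and $\rho(x,p)=1$. Direct substitution gives
\begin{equation}\label{eq:id}
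(p-r)\,\partial_r\rho=\kappa-1,\qquad
\bar x\ln\frac pr=\bar r\kappa-\bar p\rho,\qquad
x\ln\frac{\bar p}{\bar r}=r\kappa-p\rho .
\end{equation}

For an unknown function $r(x)$, equation \eqref{eq:ode} reads
\begin{equation}\label{eq:ode2}
\frac{d\logit r}{d\logit x}=-\kappa(x,r).
\end{equation}
The function $\kappa$ is smooth and positive, and it is $O(1+|\logit r|)$ uniformly in $x$. Solutions are therefore unique, decreasing, defined on $(0,1)$, and continuous in their initial data. Let $y_\nu$ be the solution with $y_\nu(\nu)=p$, so that $y=y_p$.

For any solution $r(\cdot)$, define
\[
a_r(x)=\frac px\ln\frac p{r(x)},\qquad b_r(x)=\frac{\bar p}{\bar x}\ln\frac{\bar p}{\bar r(x)} .
\]
By \eqref{eq:id} and \eqref{eq:ode2},
\begin{equation}\label{eq:ab}
a_r'(x)=\frac{p\bar p\,\rho(x,r(x))}{x^2\bar x},\qquad
b_r'(x)=-\frac{p\bar p\,\rho(x,r(x))}{x\bar x^2}.
\end{equation}
In particular $xa_r'+\bar xb_r'=0$. Hence $d(p\|r(x))=xa_r+\bar xb_r$ has tangent line $\xi\mapsto\xi a_r(x)+\bar\xi b_r(x)$ at $x$, and its second derivative is $p\bar p\rho/(x\bar x)^2>0$.

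The next lemma is the reason that the optimal policy changes phase at most once.

\begin{lemma}[Single crossing]\label{lem:cross}
Let $y$ and $z$ solve \eqref{eq:ode2}. Suppose that at some $x$ we have $y<p<z$ and $\rho(x,y)=\rho(x,z)$. Then $\rho(x,y(x))-\rho(x,z(x))$ has a positive derivative at that $x$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.}
We have $x\,\partial_x\rho=\rho-M(u)$. By \eqref{eq:id}, we also have $\bar xM(u)=r(\bar r\kappa-\bar p\rho)/(p-r)$. Along a solution, at points where $r\ne p$, it follows that
\[
x\bar x\,\frac{d\rho}{dx}
=\bar x\big(\rho-M(u)\big)-r\bar r\kappa\,\partial_r\rho
=(p-x)\rho+p\bar p\,\frac{\rho-uv\kappa^2}{p-r}.
\]
Now let $r$ be a random variable with values in $\{y,z\}$ and mean $p$. Its probabilities are proportional to $1/(p-y)$ and $1/(z-p)$, and $\E u=\E v=1$. Since $\rho$ has the same value at both points, the claim is equivalent to
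\begin{equation}\label{eq:goal}
\E[uv\kappa^2]<\rho .
\end{equation}

\emph{Step 2: bounds on $M$.}
With $s=e^t$ we have $M(s^2)=st/\sinh t$. Comparing power series gives $1\le(\sinh t)/t\le(2+\cosh t)/3$, the classical bounds on the logarithmic mean~\cite{carlson}. Thus
\[
1+(s-1)\frac{5s+1}{s^2+4s+1}=\frac{6s^2}{s^2+4s+1}\le M(s^2)\le s .
\]
The fraction multiplying $s-1$ is at most $9/8$, because $9s^2-4s+1>0$. For $s\ge1$ it is at least $3/(s+2)$, because $2s^2-s-1\ge0$. So for $s_-<1<s_+$,
\begin{equation}\label{eq:M1}
\frac{3(s_+-s_-)}{s_++2}\le M(s_+^2)-M(s_-^2)\le\frac98(s_+-s_-).
\end{equation}
The lower bound on $M$ also gives
\begin{equation}\label{eq:M2}
\frac{1+s^2}2-M(s^2)\le(s-1)^2\,\frac{s^2+6s+1}{2(s^2+4s+1)}\le\frac23(s-1)^2 .
\end{equation}

\emph{Step 3: angles.}
Write $\Prob(r=z)=\sin^2\theta$. Since $\E u=\E v=1$, there are angles with $0<\psi<\theta<\theta+\varphi<\pi/2$ such that
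\[
(\sqrt u,\sqrt v)=\frac{(\sin(\theta+\varphi),\,\sin(\theta-\psi))}{\sin\theta}\ \text{ at }z,\qquad
(\sqrt u,\sqrt v)=\frac{(\cos(\theta+\varphi),\,\cos(\theta-\psi))}{\cos\theta}\ \text{ at }y .
\]
Put $\omega=\varphi+\psi<\pi/2$. Then $\E\sqrt u=\cos\varphi$, $\E\sqrt v=\cos\psi$ and $\E\sqrt{uv}=\cos\omega$. From $M(s^2)\le s$ we get
\[
\E[uv\kappa^2]\le\E(\bar x\sqrt v+x\sqrt u)^2=1-2x\bar x(1-\cos\omega).
\]
Let $\alpha=1-\E M(u)$ and $\beta=1-\E M(v)$, so that $\rho=1-\bar x\alpha-x\beta$. For \eqref{eq:goal} it now suffices to show
\begin{equation}\label{eq:goal2}
\alpha/x+\beta/\bar x<2(1-\cos\omega).
\end{equation}

By \eqref{eq:M2}, $\alpha\le\frac43(1-\cos\varphi)=\frac43\tan\frac\varphi2\,\sin\varphi$. Let $\Delta$ denote the absolute difference between the two values of a function of $r$. The equality of the two values of $\rho$ says that $\bar x\,\Delta M(u)=x\,\Delta M(v)$. Moreover, $\Delta\sqrt v/\Delta\sqrt u=\sin\psi/\sin\varphi$. Since $\theta>\psi$, the larger value of $\sqrt u$ is $s_+=\cos\varphi+\cot\theta\sin\varphi\le\sin\omega/\sin\psi$. Hence \eqref{eq:M1} gives
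\[
\frac{\bar x}x\le\frac38(s_++2)\frac{\sin\psi}{\sin\varphi}\le\frac38\cdot\frac{\sin\omega+2\sin\psi}{\sin\varphi}.
\]
Using $1/x=1+\bar x/x$ and $\sin\varphi<\sin\omega$, we obtain
\[
\frac\alpha x\le\tan\frac\varphi2\,\Big(\frac43\sin\varphi+\sin\psi+\frac12\sin\omega\Big)
<\tan\frac\varphi2\,(\sin\varphi+\sin\psi+\sin\omega).
\]
Exchanging $(u,x,\theta,\varphi)$ with $(v,\bar x,\frac\pi2-\theta,\psi)$ gives the same final bound for $\beta/\bar x$, with $\tan\frac\psi2$ in front. Adding the two bounds proves \eqref{eq:goal2}, because
\[
\Big(\tan\frac\varphi2+\tan\frac\psi2\Big)(\sin\varphi+\sin\psi+\sin\omega)=4\sin^2\frac\omega2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
\emph{Step 1: a family of potentials.}
Fix $\nu\in(p,1)$ and let $z=y_\nu$. On $[p,\nu]$ we have $y\le p\le z$. On this interval define $\rho_*(x)=\min\{\rho(x,y(x)),\rho(x,z(x))\}$ and
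\[
a(t)=\int_p^t\frac{p\bar p\,\rho_*(x)}{x^2\bar x}\,dx,\qquad
b(t)=-\int_p^t\frac{p\bar p\,\rho_*(x)}{x\bar x^2}\,dx .
\]
Let $F(\xi)=\max_{t\in[p,\nu]}\{\xi a(t)+\bar\xi b(t)\}$. The derivative in $t$ has the sign of $\xi-t$, so the maximizer is the point of $[p,\nu]$ nearest to $\xi$. Thus $F$ is convex, nonnegative, and zero on $[0,p]$.

\emph{Step 2: an exponential inequality.}
Fix $t\in[p,\nu]$. For $x\in[p,\nu]$ put
\[
r_1=p\exp\Big(\frac xp\big(a(t)-a(x)\big)\Big),\qquad
r_0=\bar p\exp\Big(\frac{\bar x}{\bar p}\big(b(t)-b(x)\big)\Big),\qquad \Gamma(x)=r_1+r_0 .
\]
We claim that $\Gamma\le1$. By \eqref{eq:ab}, $0\le a'\le\min\{a_y',a_z'\}$, and $a_y(p)=a_z(\nu)=0$. For $x\ge t$ this gives $0\le a(x)-a(t)\le a_y(x)$, that is, $y(x)\le r_1\le p$. For $x\le t$ it gives $0\le a(t)-a(x)\le-a_z(x)$, that is, $p\le r_1\le z(x)$. In both cases, concavity yields $\rho(x,r_1)\ge\rho_*(x)$.

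Differentiating, we find
\[
x\bar x\,\Gamma'(x)=\bar xr_1\ln\frac{r_1}p-xr_0\ln\frac{r_0}{\bar p}+\rho_*(x)(pr_0-\bar pr_1).
\]
Both $r_0$ and $1-r_1$ stay in a compact subset of $(0,\infty)$. Replacing $r_0$ by $1-r_1$ therefore changes the right side by $O(|\Gamma-1|)$. After this replacement, the right side equals
\[
(p-r_1)\big(\rho_*(x)-\rho(x,r_1)\big),
\]
which is nonpositive for $x\ge t$ and nonnegative for $x\le t$. So for some constant $c$ we have $\Gamma'\le c|\Gamma-1|$ to the right of $t$, and $\Gamma'\ge-c|\Gamma-1|$ to the left. Since $\Gamma(t)=1$, Gr\"onwall's inequality, applied to $(\Gamma-1)_+$ in each direction, proves the claim.

\emph{Step 3: the drift.}
Let $x\ge p$ and $\hat x=\min\{x,\nu\}$. Take any screen of quality at most $J$, and let $t(Z)$ be the point of $[p,\nu]$ nearest to $X'$. Define
\[
A_1(Z)=\frac xp\big(a(t(Z))-a(\hat x)\big),\qquad
A_0(Z)=\frac{\bar x}{\bar p}\big(b(t(Z))-b(\hat x)\big).
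\]
Then $pe^{A_1}+\bar pe^{A_0}\le1$. For $x\le\nu$ this is Step~2. For $x>\nu$ and fixed $t$, both exponents are at most their values at $x=\nu$, because $a(t)\le a(\nu)$ and $b(t)\ge b(\nu)$.

By Bayes' rule, the drift of $F$ at $x$ is $p\,\E_1A_1+\bar p\,\E_0A_0$. This is the mean of $A_T(Z)$ for a fresh record. The Donsker--Varadhan inequality, relative to the product of the marginals of $T$ and $Z$, bounds it by
\[
\mathrm I(T;Z)+\ln\E_p\big[pe^{A_1}+\bar pe^{A_0}\big]\le J .
\]
Lemma~\ref{lem:pot} now gives
\begin{equation}\label{eq:line}
JK/B\ge h\,a(\nu)+\bar h\,b(\nu),
\end{equation}
and the right side is increasing in $h$.

\emph{Step 4: the choice of $\nu$.}
Let $g(x)=\rho(x,y(x))-\rho(x,z(x))$. By Lemma~\ref{lem:cross}, there is a unique $x_*\in[p,\nu]$ with $g<0$ on $(p,x_*)$ and $g>0$ on $(x_*,\nu)$. These signs are strict and $g$ depends continuously on $\nu$, so $x_*$ is continuous in $\nu$. Integrating \eqref{eq:ab} on the two intervals gives
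\[
a(\nu)=a_y(x_*)-a_z(x_*)=\frac p{x_*}\ln\frac{z(x_*)}{y(x_*)},\qquad
b(\nu)=\frac{\bar p}{\bar x_*}\ln\frac{\bar z(x_*)}{\bar y(x_*)} .
\]
Define $q_\nu\ge x_*$ by $\logit q_\nu=\logit x_*+\logit z(x_*)-\logit p$. Then
\begin{equation}\label{eq:touch}
q_\nu a(\nu)+\bar q_\nu b(\nu)=\Lambda(x_*,q_\nu)\ge C_p(q_\nu).
\end{equation}

It remains to show that $q_\nu=q$ for some $\nu$. The map $\nu\mapsto q_\nu$ is continuous and tends to $p$ as $\nu\downarrow p$. On $(x_*,\nu)$ we have $\rho(x,z)<\rho(x,y)$, so concavity gives $\partial_r\rho(x,z)<0$. By \eqref{eq:id}, $\kappa(x,z)>1$ there. Hence $\logit x+\logit z(x)$ decreases on this interval, and $q_\nu\ge\nu$. By the intermediate value theorem, $q_\nu$ takes every value in $(p,1)$. The theorem follows from \eqref{eq:line} and \eqref{eq:touch}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
\begin{proof}
\emph{Step 1: reduction to one record.}
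Suppose that a procedure starts from fresh records and, after $\tau$ looks, delivers one with posterior at least $q$. Suppose also that $J\,\E\tau\le\lambda+\varepsilon/2$. Run it $B$ times, and fill $\cB$ arbitrarily if the looks run out. By the law of large numbers, $K=\lfloor(\lambda+\varepsilon)B/J\rfloor$ looks suffice with probability tending to $1$. They touch at most $K$ records. Thus $h\ge q-\varepsilon$ for large $B$.

Since $\Lambda$ is continuous, it is enough to fix $x\in(p,q)$ and make $J\,\E\tau$ exceed $\Lambda(x,q)$ by arbitrarily little when $J$ is small.

\emph{Step 2: rejection tests.}
Fix a small $\delta>0$ and put $\Phi(t)=d(p\|y_{p-\delta}(t))$. On $[p,x]$, the function $y_{p-\delta}$ stays in a compact subset of $(0,p)$. Start from $x_0=p$. At posterior $x_k$, use the binary screen whose rejecting output has score $\eta_k=y_{p-\delta}(x_k)$ and, on a fresh record, probability
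\[
\beta_k=\frac{J}{(1+\delta)\,d(\eta_k\|p)} .
\]
Its quality is $\beta_kd(\eta_k\|p)+O(\beta_k^2)$, uniformly in $k$, which is at most $J$ for small $J$. The pass probability $\sigma_k$ and the posterior $x_{k+1}$ after a pass satisfy
\[
\sigma_kx_{k+1}=x_k(1-\beta_k\eta_k/p),\qquad
\sigma_k\bar x_{k+1}=\bar x_k(1-\beta_k\bar\eta_k/\bar p).
\]
Each pass raises the posterior by at least a constant times $J$, so the sequence reaches $x$. Reduce the last $\beta_k$ so that it ends exactly at $x$. Bounding $\Phi(x_{k+1})$ below by the tangent at $x_k$ from Appendix~\ref{app:ode} gives
\[
\sigma_k\Phi(x_{k+1})\ge\Phi(x_k)+\beta_kd(\eta_k\|p).
\]
Let $N_k$ be the expected number of looks needed to bring some record to $x_k$, restarting after each rejection. Then $N_0=0$ and $N_{k+1}=(N_k+1)/\sigma_k$. By induction, $JN_k\le(1+\delta)\Phi(x_k)$, with an extra term of at most $2J$ at the last step. Let $J\to0$ and then $\delta\to0$. The expected number $N$ of looks needed to reach $x$ then satisfies $JN\le d(p\|y(x))+o(1)$.

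\emph{Step 3: the acceptance test.}
Write $y=y(x)$, and let $r>p$ be as in \eqref{eq:C}. Use a screen with scores $r$, $y$ and $p$. Choose the fresh-record probabilities $\beta_r,\beta_y$ of the first two so that
\[
\beta_r(r-p)=\beta_y(p-y),\qquad \beta_rd(r\|p)+\beta_yd(y\|p)=J .
\]
Repeat this screen while it outputs $p$. Deliver the record on $r$, when its posterior is $q$, and restart on $y$.

The function $n_x$ is affine and $n_x(p)=1$. So each look ends the test with probability $\beta_r+\beta_y$, and accepts with probability $\beta_rn_x(r)$. The two defining equations imply $(\beta_r+\beta_y)d(p\|y)+J=\beta_rd(r\|y)$, and the ratio $\beta_y/\beta_r$ does not depend on $J$. Therefore
\[
J\,\E\tau=\frac{(\beta_r+\beta_y)JN+J}{\beta_rn_x(r)}\le\frac{d(r\|y)}{n_x(r)}+o(1).
\]
By \eqref{eq:bayes}, $r/n_x(r)=pq/x$ and $\bar r/n_x(r)=\bar p\bar q/\bar x$. The right side is thus $\Lambda(x,q)+o(1)$.
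\end{proof}

\subsection{Proof of Corollary~\ref{cor:phase}}\label{app:phase}
\begin{proof}
Applying \eqref{eq:line} to the policies of Theorem~\ref{thm:ach} shows that equality holds in \eqref{eq:touch}. It remains to locate $x_*$. The derivative $\partial_r\rho(x,p)=\frac12(\bar x/p-x/\bar p)$ has the sign of $\bar p-x$. By strict concavity, $\rho(x,r)<1$ if $x\ge\bar p$ and $r>p$, and also if $x\le\bar p$ and $r<p$.

If $p\ge1/2$, then $g(p)=1-\rho(p,z(p))>0$ for every $\nu$. Hence $x_*=p$ and $C_p(q)=\Lambda(p,q)=d(q\|p)$.

If $p<q\le\bar p$, take $\nu=q$. Then $g(q)=\rho(q,y(q))-1<0$. Hence $x_*=q_\nu=q$ and $C_p(q)=d(p\|y(q))$. The functions $d(p\|y(x))$, $S_p(x)$ and $d(x\|p)$ all vanish at $p$, together with their first derivatives. On $(p,\bar p)$ their second derivatives are, in this order,
\[
\frac{p\bar p\,\rho(x,y(x))}{(x\bar x)^2}<\frac{p\bar p}{(x\bar x)^2}<\frac1{x\bar x}.
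\]
Thus $C_p(q)<S_p(q)<d(q\|p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

Part (iii) was proved in Appendix~\ref{app:phase}. For (i), put $m(\ell)=p\ell+\bar p$ and $\ell(x)=x\bar p/(p\bar x)$, so that $x/p=\ell/m(\ell)$. Let $f(z)=pz\ln z-m(z)\ln m(z)$. Then
\[
f(1)=0,\qquad f'(z)=p\ln\frac z{m(z)},\qquad f''(z)=\frac{p\bar p}{z\,m(z)} .
\]

\begin{lemma}[Potentials for one screen]\label{lem:one}
Let $G$ be a bounded, nondecreasing, Lipschitz function on $[0,\infty)$ that vanishes on $[0,1]$. Suppose that
\begin{equation}\label{eq:G}
\ell^2G'(\ell z)\le m(\ell)f''(z)\qquad\text{for all }\ell,z\ge1\text{ at which the derivative exists.}
\end{equation}
Let $F_0(x)=\frac1{m(\ell)}\int_0^\ell G$, where $\ell=\ell(x)$. Then $F_0$ is nondecreasing, and every single-screen policy satisfies $F_0(h)\le JK/B$.
\end{lemma}

\begin{proof}
We have $F_0(x)=\frac xp\int_0^1G(\ell u)\,du$, so $F_0$ is nondecreasing and extends continuously to $x=1$. It is convex, because $1/m(\ell)=\bar x/\bar p$ exhibits it as a perspective of the convex function $\int_0^\ell G$.

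We may assume that $L=dP_1/dP_0$ is bounded away from $0$ and $\infty$. Indeed, running the same policy with the mixtures $(P_\varepsilon,P_{1-\varepsilon})$ changes $h$ by at most $K\varepsilon$, and the quality converges as $\varepsilon\to0$. The quality of the screen is then $\E_0f(L)\le J$.

Let $L,L_1,L_2,\dots$ be independent likelihood ratios drawn under $P_1$. Define
\[
U=\inf_{n\ge0}L_1\cdots L_n\le1,\qquad R=LU .
\]
Then $R\wedge1$ has the same law as $U$; this is Lindley's recursion~\cite{lindley}. The reciprocals of the products form a positive martingale of mean one, so Ville's maximal inequality gives $\Prob(U\le u)\le u$. Thus $U$ stochastically dominates a uniform variable on $[0,1]$. In particular $\ln U$ is integrable, and
\[
F(x):=\frac xp\,\E\,G(\ell(x)U)\ge F_0(x),\qquad F(p)=0 .
\]

Integrating \eqref{eq:G} in $z$ gives $\frac xp(G(\ell z)-G(\ell))\le f'(z)$ for $\ell,z\ge1$. For $\ell<1$ the left side is at most its value at $\ell=1$, so the inequality still holds. By Bayes' rule, the drift of $F$ at $x$ is
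\[
\frac xp\,\E\big[G(\ell R)-G(\ell(R\wedge1))\big]
=\frac xp\,\E\big[G(\ell(R\vee1))-G(\ell)\big]\le\E f'(R\vee1).
\]

It remains to bound the last expectation by $J$. Write $f'(z)=p\bar p\ln z-p\,k(z)$, where $k(z)=\ln m(z)-p\ln z$. The function $k$ is nonnegative, vanishes at $1$, and increases on $[1,\infty)$. First,
\[
\E\ln(R\vee1)=\E\ln R-\E\ln U=\E_1\ln L=\E_0\int_1^L\ln z\,dz .
\]
Second, stochastic dominance and $k\ge0$ give
\[
\E\,k(R\vee1)\ge\E_1\int_0^1k(Lu\vee1)\,du=\E_0\int_1^{L\vee1}k(z)\,dz\ge\E_0\int_1^Lk(z)\,dz .
\]
Together these give $\E f'(R\vee1)\le\E_0\int_1^Lf'=\E_0f(L)\le J$. Now apply Lemma~\ref{lem:pot}.
\end{proof}

\begin{proof}[Proof of (i)]
Let $\ell_*=(\bar p/p)^2=\ell(\bar p)$. Take $G'(\ell)=p\bar p\,m(\ell)/\ell^2$ on $(1,\ell_*)$, and $G'=0$ elsewhere. Condition \eqref{eq:G} holds because, for $z\ge1$ and $\ell z\le\ell_*$,
\[
m(\ell z)m(z)-z\,m(\ell)=(z-1)(p^2\ell z-\bar p^2)\le0 .
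\]
For $1\le\ell\le\ell_*$,
\[
\int_0^\ell G=p\bar p\big[(p\ell-\bar p)\ln\ell+(1-2p)(\ell-1)\big].
\]
Since $(p\ell-\bar p)/m(\ell)=2x-1$ and $p\bar p(\ell-1)/m(\ell)=x-p$, we have $F_0=S_p$ on $[p,\bar p]$. Lemma~\ref{lem:one} gives $JK/B\ge F_0(h)\ge S_p(q)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Look at one record repeatedly, and replace it with a fresh one whenever its posterior falls below $p$. Let $\tau$ be the first time that the posterior is at least $q$. By Step~1 of Appendix~\ref{app:ach}, it suffices to prove $\limsup_{J\to0}J\,\E\tau\le S_p(q)$.

Fix a small $\delta>0$. Let $F$ be continuously differentiable and zero on $[0,p-\delta]$, with $F''(x)=p\bar p/(x\bar x)^2$ on $(p-\delta,q+\delta)$ and $F''=0$ elsewhere. Choose $\delta_J\to0$ so slowly that the event $A=\{|\eta-p|\le\delta_J\}$ has probability $1-o(J)$. This holds uniformly under all $P_x$, since $n_x$ is bounded.

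Expanding $d(\eta\|p)$ gives $\E_p[(\eta-p)^2;A]=(2p\bar p+o(1))J$. By \eqref{eq:bayes},
\[
X'-x=\frac{x\bar x\,(\eta-p)}{p\bar p\,n_x(\eta)} .
\]
The drift is the mean of the nonnegative quantity $F(X')-F(x)-F'(x)(X'-x)$. Restricting to $A$ and applying Taylor's theorem shows that it is at least $(1-o(1))J$, uniformly for $x\in[p,q]$.

Replacing a record does not decrease $F$. For small $J$, the posterior can jump above $q+\delta$ only on a look outside $A$. Stopping at $\tau\wedge n$ therefore gives
\[
(1-o(1))J\,\E[\tau\wedge n]\le F(q+\delta)+F(1)\,o(J)\,\E[\tau\wedge n].
\]
Rearrange, and let $n\to\infty$, then $J\to0$, then $\delta\to0$. Since $F(q+\delta)\to S_p(q)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hay}}
\begin{proof}
The first part of Theorem~\ref{thm:bench} and \eqref{eq:asym} give $JK/B\ge e^{-\gamma}h-p$. This is the stated inequality. With Theorem~\ref{thm:ach}, it also gives $C_p(q)\ge e^{-\gamma}q-p$.

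For the upper bound, let $s(x)=\ln(p/y(x))$ for $x\ge p$. Then $C_p(q)\le d(p\|y(q))\le p\,s(q)$. By \eqref{eq:ode2}, $s'=\bar y\kappa/(x\bar x)$. In $\kappa$ we have $M(u)/u=s/(1-e^{-s})$ and $0<M(v)/v\le1$. Hence
\begin{equation}\label{eq:sand}
\frac{\bar p}x\le\frac d{dx}\Ein(s(x))\le\frac1x+\frac{1-e^{-s}}{s\,\bar x}.
\end{equation}
The lower bound shows that $s(x)\to\infty$ as $p\to0$, for each fixed $x>0$. The last term of \eqref{eq:sand} is at most $1/\bar q$ on $[p,q]$, so its integral tends to $0$ by dominated convergence. With \eqref{eq:ein},
\[
\gamma+\ln s(q)\le\Ein(s(q))\le\ln(q/p)+o(1).
\]
Thus $C_p(q)\le e^{-\gamma}q+o(1)$. The limit of $S_p(q)$ is immediate from \eqref{eq:S}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:const}}
\begin{proof}
We may assume $h>p$.

\emph{Single screen.}
Take $G(\ell)=p\bar p(1-1/\ell)_+$. Condition \eqref{eq:G} becomes $m(z)\le z\,m(\ell)$, which holds for $\ell,z\ge1$. For $x\ge p$,
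\[
F_0(x)=p\bar x(\ell-1-\ln\ell)\ge p\bar x(\sqrt\ell-1)^2
=\frac{(x-p)^2}{(\sqrt{x\bar p}+\sqrt{p\bar x})^2}\ge(x-p)^2 ,
\]
where the last step is Cauchy--Schwarz. Lemma~\ref{lem:one} gives the bound.

\emph{Cascades with $p\le1/5$.}
By \eqref{eq:w}, $w''$ decreases on $(1,\infty)$. Hence so does $w(\ell)/(\ell-1)^2=\int_0^1\bar t\,w''(1+t(\ell-1))\,dt$. By Theorem~\ref{thm:bench} and \eqref{eq:asym},
\[
\frac{JK}B\ge p\,w(h/p)\ge\frac{(h-p)^2}{\bar p^2}\,p\,w(1/p)\ge(h-p)^2\,\frac{e^{-\gamma}-p}{\bar p^2}\ge e^{-\gamma}(h-p)^2 .
\]
The last step is equivalent to $e^\gamma\le2-p$, which holds since $e^\gamma<1.8$.

\emph{Cascades with $p>1/5$.}
For a screen with densities $f_0,f_1$, let $H=\int(\sqrt{f_1}-\sqrt{f_0})^2$ and $f_x=xf_1+\bar xf_0$. Relative entropy dominates the squared $L^2$ distance between root densities, so
\[
J\ge p\int(\sqrt{f_1}-\sqrt{f_p})^2+\bar p\int(\sqrt{f_0}-\sqrt{f_p})^2\ge p\bar pH .
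\]
Cauchy--Schwarz gives $x\bar x(\sqrt{f_1}+\sqrt{f_0})^2\le f_x$. Thus, for $x\ge p>1/5$,
\[
\mathrm{Var}_x(X')=(x\bar x)^2\int\frac{(f_1-f_0)^2}{f_x}\le x\bar xH\le\frac{x\bar x}{p\bar p}J\le\frac{25}{16}J .
\]
Lemma~\ref{lem:pot} applies to $F(x)=\frac{16}{25}(x-p)_+^2$, and $16/25>e^{-\gamma}$.

\emph{Sharpness.}
If a class attains $(\lambda,q)$ and always satisfies $h\le p+c\sqrt{JK/B}$, then $c^2\ge(q-p)^2/\lambda$. Take $\lambda=S_p(q)$ or $\lambda=C_p(q)$. Let $p\to0$ and then $q\to1$, and use Theorem~\ref{thm:hay}.
\end{proof}

\section{Proofs for Appendix~\ref{app:bench}}\label{app:proofs2}

\subsection{Proof of Theorem~\ref{thm:bench}}
\begin{proof}
Fix $\ell\ge1$ and let $\Ein(s)=\ln\ell$. We first show that
\[
g(z):=w(\ell z)-w(\ell)-s(z-1)-(z\ln z-z+1)\le0\qquad\text{for all }z\ge0 .
\]
For $z\le1/\ell$ we have $w(\ell z)=0$. The maximum over $z\ge0$ of $s(1-z)-(z\ln z-z+1)$ is attained at $z=e^{-s}$ and equals $w(\ell)$. So $g\le0$ on $[0,1/\ell]$.

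For $z>1/\ell$ we have $zg''(z)=\ell^2z\,w''(\ell z)-1$. By \eqref{eq:w}, this decreases in $z$ and is negative for $z>1$. Hence $g$ is convex on $[1/\ell,z_0]$ and concave on $[z_0,\infty)$, for some $z_0\in[1/\ell,1]$. Since $g(1)=g'(1)=0$, we have $g\le0$ on the concave part. On the convex part, $g\le0$ because this holds at both endpoints.

Now let $F(x)=p\,w(x/p)$ and $x\ge p$. Apply $g\le0$ with $\ell=x/p$ and $z=X'/x=dP_1/dP_x$, which has mean one under $P_x$. The drift of $F$ is at most
\[
p\,\E_x[z\ln z]=p\,\KL(P_1\|P_x)\le p\,\KL(P_1\|P_p)\le J .
\]
The middle step uses convexity, as $P_x$ is a mixture of $P_1$ and $P_p$. Lemma~\ref{lem:pot} gives the first claim.

By Theorem~\ref{thm:ach}, the first claim implies $C_p(p\ell)\ge p\,w(\ell)$. Conversely, integrating \eqref{eq:sand} over $[p,p\ell]$ gives $\Ein(s(p\ell))=\ln\ell+o(1)$. Also $d(p\|pe^{-s})/p\to s-1+e^{-s}$, locally uniformly in $s$. Therefore $C_p(p\ell)/p\le d(p\|y(p\ell))/p\to w(\ell)$.
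\end{proof}

\end{document}
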